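\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{pgfplots}
\pgfplotsset{compat=newest}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\setlist[enumerate]{label={(\arabic*)}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\Af}{\mathcal{A}^{\mathrm{f}}}
\newcommand{\PUD}{\mathrm{PUD}}
\newcommand{\KL}{\mathrm{KL}}

\title[The Binary Asymmetric Channel with Feedback]{The Reliability Function of the\\ Binary Asymmetric Channel with Feedback}
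\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, at every rate, the optimal error exponent of fixed-length codes with noiseless feedback on every binary asymmetric channel whose transition probabilities are non-zero. It is given by Gallager's expression $E_0(\rho)-\rho R$, maximized over an explicit interval. The same argument gives the largest asymptotic rate of feedback codes of length $n$ that correct all error patterns of discrepancy at most $\tau n$, where the two types of error cost $1$ and $\gamma\ge1$. This rate is positive exactly when
$\tau<\min\{\gamma/(\lfloor\gamma\rfloor+2),\,\lceil\gamma\rceil/(\lceil\gamma\rceil+2)\}$.
\end{abstract}

\maketitle

\section*{Introduction}

In~\cite{CR}, Cotardo and Ravagnani study block codes for the \textit{binary asymmetric channel}, which flips a $0$ with probability $p$ and a $1$ with probability $q\ge p$. Their motivation is the model of neural coding proposed in~\cite{curto}. They show that maximum likelihood decoding is governed by a \textit{discrepancy}, in which an error $1\to0$ costs $1$ and an error $0\to1$ costs a real number $\gamma\ge1$ that depends on $p$ and $q$.

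Two questions lie behind their bounds. How small can the probability of unsuccessful decoding be for a code of given length and size? And how large can a code be if it must withstand a given discrepancy? For ordinary block codes, the case $p=q$ already consists of two long-standing problems. In this paper we answer both questions asymptotically for codes with \textit{noiseless feedback}. The length is still fixed in advance, but the sender sees each received bit before choosing the next one.

Much is known about such codes when $p=q$. Dobrushin~\cite{dobrushin} showed that the sphere-packing bound remains valid with feedback. Berlekamp~\cite{berlekamp64,berlekamp68} found the optimal exponent at rate zero and the largest correctable fraction of errors, which is $1/3$. Both are dictated by codes with three messages, and both lead to straight-line bounds at positive rates. Zigangirov completed the solution of the worst-case problem~\cite{zig76} and gave a scheme that meets the sphere-packing exponent at high rates~\cite{zig70}. His bound was improved at low rates by Burnashev~\cite{burnashev}.

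For channels without symmetry, coding schemes were analyzed by D'yachkov~\cite{dyachkov}. The sphere-packing bound is already delicate in this case. It was proved by Nakibo\u{g}lu~\cite{nakiboglu}, following a sketch of Augustin~\cite{augustin}. The recent preprint~\cite{game} describes the optimal exponent of a general discrete memoryless channel by a limiting formula based on a deterministic game. To our knowledge, no closed formula covering all rates was available for $0<p<q$. On the worst-case side, errors with different costs were treated in~\cite{ACD} for a fixed total cost, and a linear number of errors on the Z-channel was treated in~\cite{DLMP}.

\subsection*{Our contribution.} Let $0<p\le q$ and $p+q<1$. We prove that the optimal error exponent of feedback codes of rate $R$, in nats, is
\begin{equation}\label{eq:intro1}
E(R)=\max_{0\le\rho\le\rho^*}\{E_0(\rho)-\rho R\};
\end{equation}
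see Theorem~\ref{thm:PUD}. Here $E_0$ is Gallager's function~\cite{gallager}. Recall that the range $\rho\le1$ gives the random coding exponent and the range $\rho<\infty$ gives the sphere-packing exponent. Our endpoint $\rho^*$ is determined by
\begin{equation}\label{eq:intro2}
E_0(\rho^*)=\min_{\substack{L\in\N\\ 1/L<s^*<2/L}}\max\{g(1/L),\,g(2/L)\},
\end{equation}
where $g(s)=-\ln\left((1-p)^sq^{1-s}+p^s(1-q)^{1-s}\right)$ and $s^*$ maximizes $g$. For $p=q$ only $L=3$ occurs, and~\eqref{eq:intro1} is Berlekamp's upper bound. In general the role of his three messages is played by $L$ messages, and the minimizing $L$ can be arbitrarily large.

Our second result, Theorem~\ref{thm:disc}, holds for every real $\gamma\ge1$ and every $\tau>0$. It gives the largest asymptotic rate of feedback codes of length $n$ that correct every error pattern of discrepancy at most $\tau n$. The threshold $1/3$ is replaced by
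\[
\min\left\{\frac{\gamma}{\lfloor\gamma\rfloor+2},\ \frac{\lceil\gamma\rceil}{\lceil\gamma\rceil+2}\right\},
\]
which, as a function of $\gamma$, alternates between increasing and constant pieces.

Both results are instances of Theorem~\ref{thm:main}, whose proof is self-contained. As in~\cite{horstein,zig70,dyachkov}, our encoder assigns weights to the messages and splits the total weight in a prescribed ratio. The difficulty is that a few heavy messages cannot be split accurately. We therefore define the weights by a minimization problem that contains both an entropy term and a large quadratic term. The first controls a crowd of light messages. The second keeps the weights of the heavy messages almost constant during one step, so that a coarse split suffices. The right-hand side of~\eqref{eq:intro2} is the largest exponent for which our coarse splits always exist.

\bigskip
\section{Preliminaries and Notation}\label{sec:prel}

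We write $\FF=\{0,1\}$ and $[M]=\{1,\ldots,M\}$. The concatenation of two words $u$ and $v$ is $uv$.

\begin{notation}\label{not:channel}
Let $0<p\le q$ with $p+q<1$. The \textbf{binary asymmetric channel} has transition probabilities
$\PP(1\mid0)=p$, $\PP(0\mid0)=1-p$, $\PP(0\mid1)=q$ and $\PP(1\mid1)=1-q$. Up to renaming the symbols, this covers all channels with two inputs, two outputs, non-zero transition probabilities and non-zero capacity. We let
\[
\alpha:=\ln\frac{1-p}{q}>0,\qquad \gamma:=\frac1\alpha\,\ln\frac{1-q}{p}.
\]
We have $\gamma\ge1$, because $q(1-q)-p(1-p)=(q-p)(1-p-q)\ge0$. Following~\cite{CR}, the \textbf{discrepancy} between $y,x\in\FF^n$ is
\[
\delta(y,x):=\gamma\,|\{k: y_k=1,\ x_k=0\}|+|\{k: y_k=0,\ x_k=1\}|.
\]
This definition makes sense for any real number $\gamma\ge1$.
\end{notation}

\begin{definition}
Let $\mY$ be a finite set of output symbols, $n\ge0$ and $M\ge2$. An $(n,M)$ \textbf{feedback code} $C$ is a list of maps $C_k:[M]\times\mY^{k-1}\to\FF$ for $1\le k\le n$. For a \textbf{message} $i\in[M]$ and a word $y\in\mY^k$ with $k\le n$, the bits sent while $y$ is being received form the vector
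\[
x_i(y):=\big(C_1(i),\,C_2(i,y_1),\,\ldots,\,C_k(i,y_1\cdots y_{k-1})\big)\in\FF^k.
\]
\end{definition}

Let $\mY=\FF$. If the message is $i$, then $y\in\FF^n$ is received with probability $\PP^n(y\mid x_i(y))$, where $\PP^n(y\mid x)=\prod_k\PP(y_k\mid x_k)$. This probability equals $e^{-\alpha\,\delta(y,x_i(y))}$ times a factor that depends only on $y$. As in~\cite{CR}, the maximum likelihood decoder $D_C$ therefore returns the message that minimizes $\delta(y,x_i(y))$, and it fails if that message is not unique.

\begin{definition}
Let $C$ be an $(n,M)$ feedback code with $\mY=\FF$.
\begin{enumerate}
\item Its \textbf{probability of unsuccessful decoding} is
\[
\PUD(C):=\frac1M\sum_{i\in[M]}\ \sum_{y:\,D_C(y)\ne i}\PP^n(y\mid x_i(y)).
\]
The minimum over all $(n,M)$ feedback codes is denoted by $\PUD(n,M)$.
\item The code \textbf{corrects discrepancy} $\Delta\ge0$ if $D_C(y)=i$ whenever $\delta(y,x_i(y))\le\Delta$. The largest $M$ for which such a code exists is denoted by $\Af(n,\Delta)$. If there is no such code, we set $\Af(n,\Delta)=1$.
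\end{enumerate}
\end{definition}

The first quantity involves a sum over the received words, and the second involves the worst received word. The next definition lets us treat them together.

\begin{definition}
A \textbf{model} consists of a finite set $\mY$, of positive numbers $K(y\mid x)$ for $y\in\mY$ and $x\in\FF$, and of a norm $\|\cdot\|$ on finite families of real numbers, such that:
\begin{enumerate}
\item the norm is either the $\ell^1$-norm or the $\ell^\infty$-norm,
\item $\|K(y\mid0)\|_y=\|K(y\mid1)\|_y=1$, where the subscript indicates the running index.
\end{enumerate}
We let $t_0:=1$ for the $\ell^1$-norm and $t_0:=0$ for the $\ell^\infty$-norm. We also let $\xi:=\max_{x,y}(-\ln K(y\mid x))$, so that $e^{-\xi}\le K(y\mid x)\le1$.
\end{definition}

Both norms are monotone on non-negative families, and they can be computed one index at a time. We use these facts without further mention.

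\begin{example}
The \textbf{probabilistic model} has $\mY=\FF$, $K=\PP$ and the $\ell^1$-norm. The \textbf{discrepancy model} has $\mY=\FF$, $K(y\mid x)=e^{-\delta(y,x)}$ and the $\ell^\infty$-norm.
\end{example}

\begin{definition}
Fix a model and an $(n,M)$ feedback code $C$. For $y\in\mY^k$ with $k\le n$, the \textbf{likelihood} and the \textbf{cost} of the message $i$ are
\[
K_i(y):=\prod_{l=1}^kK(y_l\mid x_i(y)_l),\qquad c_i(y):=-\ln K_i(y).
\]
We denote the likelihoods in non-increasing order by $K_{(1)}(y)\ge\cdots\ge K_{(M)}(y)$, and we let $c_{(i)}(y):=-\ln K_{(i)}(y)$. The \textbf{confusion} of $C$ is
\[
\mE(C):=\|K_{(i)}(y)\|_{y\in\mY^n,\ 2\le i\le M}.
\]
Its minimum over all $(n,M)$ feedback codes is denoted by $\mE(n,M)$.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $C$ be an $(n,M)$ feedback code.
\begin{enumerate}
\item\label{b1} In every model we have $(M-1)^{t_0}e^{-\xi n}\le\mE(C)\le M^{t_0}$, and $\mE(n,M)$ is non-decreasing in $M$.
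\item\label{b2} In the probabilistic model we have $\mE(C)\le M\cdot\PUD(C)\le2\,\mE(C)$.
\item\label{b3} In the discrepancy model, $C$ corrects discrepancy $\Delta$ if and only if $\Delta<-\ln\mE(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound in~\ref{b1} comes from a single word $y$. The upper bound holds because $\|K_i(y)\|_y=1$ for every $i$, by induction on $n$. Deleting a message does not increase any $K_{(i)}(y)$, which gives the monotonicity.

A word $y$ contributes $\sum_{i\ge2}K_{(i)}(y)$ to $M\cdot\PUD(C)$ if $K_{(1)}(y)>K_{(2)}(y)$. Otherwise it contributes the additional term $K_{(1)}(y)=K_{(2)}(y)$. This proves~\ref{b2}.

Finally, $C$ corrects discrepancy $\Delta$ if and only if no word $y$ has two messages with $\delta(y,x_i(y))\le\Delta$. This means that $\Delta<\min_yc_{(2)}(y)=-\ln\mE(C)$.
\end{proof}

\bigskip
\section{The Threshold}\label{sec:thr}

In this section we attach to a model two functions $g$ and $G$ and a number $\tau^*$. We then state the main theorem, which expresses $\mE(n,M)$ in terms of these.

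\begin{notation}
For $s,w\in[0,1]$ and for $t\ge t_0$ with $t>0$ we let
\begin{align*}
g(s)&:=-\ln\big\|K(y\mid0)^s\,K(y\mid1)^{1-s}\big\|_y,\\
G(t,w)&:=-\ln\Big\|\big(w\,K(y\mid0)^{1/t}+(1-w)\,K(y\mid1)^{1/t}\big)^t\Big\|_y,\\
G(t)&:=\max_{0\le w\le1}G(t,w).
\end{align*}
If $t_0=0$, we also let $G(0):=0$.
\end{notation}

The function $g$ is continuous and satisfies $g(0)=g(1)=0$. It is concave by H\"older's inequality.

\begin{definition}\label{def:thr}
A model is \textbf{ordered} if $g$ has a unique maximizer $s^*$ and $g(s)\ge g(1-s)$ for all $0\le s\le1/2$. The \textbf{threshold} of an ordered model is
\[
\tau^*:=\min\big\{\max\{g(1/L),g(2/L)\}\,:\,L\in\N,\ 1/L<s^*<2/L\big\}.
\]
We denote by $L^*$ the least integer $L$ that attains the minimum.
\end{definition}

In an ordered model we have $0<s^*\le1/2$. Hence the interval $(1/s^*,2/s^*)$ contains an integer, and $L^*\ge3$. Moreover, $g$ increases strictly on $[0,s^*]$ and decreases strictly on $[s^*,1]$, so that $0<\tau^*<g(s^*)$.

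\begin{proposition}\label{prop:ordered}
The probabilistic model and the discrepancy model are ordered.
\end{proposition}

\begin{proof}
In the discrepancy model we have $g(s)=\min\{\gamma s,1-s\}$, whose only maximizer is $s^*=1/(\gamma+1)$. For $s\le1/2$ we have $g(1-s)\le s\le g(s)$.

In the probabilistic model, $e^{-g(s)}=q\,e^{\alpha s}+(1-q)\,e^{-\gamma\alpha s}$ is strictly convex, so the maximizer of $g$ is unique. For $0<u\le1/2$ we have
\[
\frac{e^{-g(1/2+u)}-e^{-g(1/2-u)}}{2\sinh(\alpha u)}=\sqrt{q(1-p)}-\sqrt{p(1-q)}\ \frac{\sinh(\gamma\alpha u)}{\sinh(\alpha u)}.
\]
Since $\gamma\ge1$ and $x\coth x$ increases for $x>0$, the last quotient is non-decreasing in $u$. The left-hand side vanishes at $u=1/2$, so it is non-negative on $(0,1/2]$. Thus $g(1/2-u)\ge g(1/2+u)$.
\end{proof}

\begin{notation}
Until the end of Section~\ref{sec:bounds} we work with a fixed ordered model. All constants, including those implicit in $O(\cdot)$, depend only on this model.
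\end{notation}

The next lemma explains the definition of the threshold.

\begin{lemma}\label{lem:split}
Let $0<\tau\le\tau^*$ and write $[a,b]:=\{s:g(s)\ge\tau\}$. Every finite family of numbers in $[0,a)$ with sum $1$ has a subfamily whose sum lies in $[a,b]$.
\end{lemma}

\begin{proof}
Note that $0<a<s^*<b$. As long as two members of the family have sum less than $a$, replace them by their sum. We end up with $L$ numbers in $[0,a)$, so $1/L<a$. The two smallest of them have a sum $\sigma$ with $a\le\sigma\le2/L$. If $\sigma>b$, then $1/L<a<s^*<b<2/L$. This gives $\tau^*\le\max\{g(1/L),g(2/L)\}<\tau$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:G}
The following hold for all $w,w'\in[0,1]$ and all $t\ge t_0$ with $t>0$.
\begin{enumerate}
\item\label{G1} $G(t,w)\le g(w)$.
\item\label{G2} $0\le G(t,w)\le t\ln2$ and $|G(t,w)-G(t,w')|\le4t\,|w-w'|$.
\item\label{G3} The function $G$ is non-decreasing on $[t_0,\infty)$ and Lipschitz on bounded intervals. We have $G(t_0)=0$ and $\lim_{t\to\infty}G(t)=g(s^*)$.
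\end{enumerate}
\end{lemma}

\begin{proof}
As $t$ grows, the power mean with exponent $1/t$ decreases to the geometric mean. Hence $G(t,w)$ increases to $g(w)$. This gives~\ref{G1}, as well as the limit in~\ref{G3} and the monotonicity for $t>0$.

The number $e^{-G(t,w)/t}$ is the norm of $w\,K(\cdot\mid0)^{1/t}+(1-w)\,K(\cdot\mid1)^{1/t}$, taken in $\ell^t$ if $t_0=1$ and in $\ell^\infty$ if $t_0=0$. The two vectors $K(\cdot\mid x)^{1/t}$ are non-negative unit vectors for that norm. Therefore $e^{-G(t,w)/t}$ lies in $[1/2,1]$ and is $2$-Lipschitz in $w$, which gives~\ref{G2}.

If $t_0=1$, then $G(1,w)=0$ and $G(t,w)$ is smooth on $[1,\infty)\times[0,1]$, so $G$ is Lipschitz on bounded intervals. If $t_0=0$, then $G(t)/t$ is non-increasing, because $K(y\mid x)\le1$. Together with~\ref{G2} this gives $0\le G(t')-G(t)\le(t'-t)\ln2$ for $0\le t<t'$.
\end{proof}

\begin{notation}
We denote by $t^*$ the least $t\ge t_0$ with $G(t)=\tau^*$. By Lemma~\ref{lem:G}\ref{G3} it exists and exceeds $t_0$.
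\end{notation}

\begin{theorem}\label{thm:main}
In every ordered model, for all $n$ and all $L^*\le M\le2^n$ we have
\[
-\ln\mE(n,M)=\max_{t_0\le t\le t^*}\{nG(t)-t\ln M\}+O(n^{2/3}\ln n).
\]
\end{theorem}

We prove the inequality ``$\ge$'' in Section~\ref{sec:constr} and the inequality ``$\le$'' in Section~\ref{sec:bounds}.

\bigskip
\section{A Construction}\label{sec:constr}

The goal of this section is the following result.

\begin{theorem}\label{thm:constr}
Let $A:=\max\{4t^*,\xi^2/4\}$. For all $n\ge1$, $M\ge2$ and $t\in[t_0,t^*]$ we have
\[
\mE(n,M)\le M^t\exp\big(-nG(t)+(A+1)\,n^{2/3}\big).
\]
\end{theorem}

If $G(t)=0$, this follows from Lemma~\ref{lem:basic}\ref{b1}. We thus fix $n$, $M$ and $t$ with $G(t)>0$.

\begin{notation}\label{not:pot}
Write $[a,b]:=\{s:g(s)\ge G(t)\}$ and choose $w$ with $G(t,w)=G(t)$. We have $a>0$, and $w\in[a,b]$ by Lemma~\ref{lem:G}\ref{G1}. Let $N:=n^{1/3}$ and let $\mP$ be the set of probability vectors in $\R^M$. For $c\in\R^M$, $\lambda\in\mP$ and $j\in[M]$ we define
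\begin{align*}
F_c(\lambda)&:=\sum_i\lambda_ic_i+t\sum_i\lambda_i\ln\lambda_i+N^2\sum_i\lambda_i^2,\\
\Phi_j(c)&:=\min\{F_c(\lambda):\lambda\in\mP,\ \lambda_j\le a\},\qquad\quad\Phi(c):=\max_j\Phi_j(c).
\end{align*}
We write $\KL(\mu,\lambda):=\sum_i\mu_i\ln(\mu_i/\lambda_i)$, and $\lambda(S):=\sum_{i\in S}\lambda_i$ for $S\subseteq[M]$. The Euclidean norm is denoted by $|\cdot|_2$.
\end{notation}

Regularized minima of this kind, and inequalities such as part~\ref{P3} of the next lemma, are standard in online learning; see~\cite{CBL}.

\begin{lemma}\label{lem:pot}
Let $c\in\R^M$, let $j$ be an index for which $c_j$ is minimal, and let $\lambda$ attain the minimum that defines $\Phi_j(c)$. The following hold.
\begin{enumerate}
\item\label{P1} $\Phi(c)=\Phi_j(c)$.
\item\label{P2} Either $\lambda_j=a$, or $\lambda_i<a$ for all $i$.
\item\label{P3} $F_c(\mu)\ge\Phi(c)+t\,\KL(\mu,\lambda)+N^2|\mu-\lambda|_2^2$ for all $\mu\in\mP$ with $\mu_j\le a$.
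\item\label{P4} $\Phi(c)\le N^2-t\ln\sum_{i\ne j}e^{-c_i/t}$, and $\Phi(0)\ge-t\ln M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k\ne j$. If $\lambda_k\le a$, then $\Phi_k(c)\le F_c(\lambda)$. If $\lambda_k>a$, exchange the entries $\lambda_j$ and $\lambda_k$. The new vector is feasible for $\Phi_k$, and $F_c$ changes by $(\lambda_k-\lambda_j)(c_j-c_k)\le0$. This proves~\ref{P1}.

Suppose that $\lambda_j<a\le\lambda_k$ for some $k$, and move a small amount of mass from $k$ to $j$. The vector stays feasible, the linear part of $F_c$ does not increase, and the other two parts decrease strictly. This contradicts the choice of $\lambda$ and proves~\ref{P2}.

All entries of $\lambda$ are positive, because the feasible set contains a positive vector and $x\ln x$ has derivative $-\infty$ at $0$. For $\mu\in\mP$ we have the identity
\[
F_c(\mu)=F_c(\lambda)+\langle\nabla F_c(\lambda),\mu-\lambda\rangle+t\,\KL(\mu,\lambda)+N^2|\mu-\lambda|_2^2.
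\]
The feasible set is convex, so the inner product is non-negative when $\mu$ is feasible. Together with~\ref{P1} this gives~\ref{P3}.

For the first bound in~\ref{P4}, evaluate $F_c$ at the vector $\mu$ with $\mu_j=0$ and $\mu_i$ proportional to $e^{-c_i/t}$ for $i\ne j$. The second holds because the entropy of a vector in $\mP$ is at most $\ln M$.
\end{proof}

The next result describes one step of the encoder. The set $S$ consists of the messages for which a $0$ is sent.

\begin{proposition}\label{prop:step}
For every $c\in\R^M$ there is a set $S\subseteq[M]$ with the following property. For $y\in\mY$, define $d^y\in\R^M$ by $d^y_i:=-\ln K(y\mid0)$ if $i\in S$ and $d^y_i:=-\ln K(y\mid1)$ otherwise. Then
\[
\big\|e^{-\Phi(c+d^y)}\big\|_y\le\exp\big(-\Phi(c)-G(t)+A/N\big).
\]
\end{proposition}

\begin{proof}
Let $j$ and $\lambda$ be as in Lemma~\ref{lem:pot}. We first derive two estimates for an arbitrary set $S$, writing $\sigma:=\lambda(S)$. Since $\Phi\ge\Phi_j$, Lemma~\ref{lem:pot}\ref{P3} gives
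\begin{equation}\label{eq:incr}
\Phi(c+d^y)-\Phi(c)\ge\min_{\mu\in\mP}\big\{\langle\mu,d^y\rangle+t\,\KL(\mu,\lambda)+N^2|\mu-\lambda|_2^2\big\}.
\end{equation}
If we drop the quadratic term, then by Gibbs' inequality the minimum becomes
\[
-t\ln\sum_i\lambda_ie^{-d_i^y/t}=-t\ln\big(\sigma K(y\mid0)^{1/t}+(1-\sigma)K(y\mid1)^{1/t}\big).
\]
Therefore
\begin{equation}\label{eq:fine}
\big\|e^{-\Phi(c+d^y)}\big\|_y\le\exp\big(-\Phi(c)-G(t,\sigma)\big).
\end{equation}

Call $S$ \textit{coarse} if $S$ or its complement has at most $N$ elements. For such a set, the Cauchy--Schwarz inequality gives
$|\langle\mu-\lambda,d^y\rangle|\le\xi\,|\mu(S)-\lambda(S)|\le\xi\sqrt N\,|\mu-\lambda|_2$.
We now drop the term $t\,\KL(\mu,\lambda)$ from~\eqref{eq:incr} and find that the minimum is at least $\langle\lambda,d^y\rangle-\xi^2/(4N)$. Hence, for coarse $S$,
\begin{equation}\label{eq:coarse}
\big\|e^{-\Phi(c+d^y)}\big\|_y\le\exp\big(-\Phi(c)-g(\sigma)+\xi^2/(4N)\big).
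\end{equation}

By~\eqref{eq:fine}, \eqref{eq:coarse} and Lemma~\ref{lem:G}\ref{G2}, it suffices to find either a set with $|\sigma-w|\le1/N$ or a coarse set with $\sigma\in[a,b]$. If $\lambda_j=a$, we take the coarse set $S=\{j\}$. Otherwise $\lambda_i<a$ for all $i$, by Lemma~\ref{lem:pot}\ref{P2}. Call the message $i$ \textit{heavy} if $\lambda_i>1/N$, and \textit{light} otherwise. There are at most $N$ heavy messages. Let $\nu$ be the total weight of the light ones.
\begin{enumerate}
\item If $\nu\ge w$, we add light messages to $S$ one at a time until $\sigma\ge w$. Then $|\sigma-w|\le1/N$.
\item If $a\le\nu<w$, we let $S$ be the set of all light messages. It is coarse and $\sigma=\nu\in[a,b]$.
\item If $\nu<a$, we apply Lemma~\ref{lem:split} with $\tau=G(t)\le\tau^*$ to the family formed by $\nu$ and the weights of the heavy messages. We obtain a set $S$ with $\sigma\in[a,b]$ that contains either all light messages or none of them. Such a set is coarse.\qedhere
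\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constr}]
We define a code $C$ step by step. After a word $u$ has been received, apply Proposition~\ref{prop:step} to the vector of costs $c(u)=(c_i(u))_i$. Send $0$ if the message lies in $S$, and $1$ otherwise. By induction on the length of $u$ and Lemma~\ref{lem:pot}\ref{P4},
\[
\big\|e^{-\Phi(c(y))}\big\|_{y\in\mY^n}\le M^t\exp\big(-nG(t)+An/N\big).
\]
Since $t\ge t_0$, the same lemma shows that for every $y\in\mY^n$ we have
\[
\|K_{(i)}(y)\|_{i\ge2}\le\Big(\sum_{i\ge2}K_{(i)}(y)^{1/t}\Big)^t\le e^{N^2-\Phi(c(y))}.
\]
The theorem follows from $n/N=N^2=n^{2/3}$.
\end{proof}

\begin{remark}
The vector $\lambda$ does not change when the same number is added to all costs. On the binary asymmetric channel, the encoder therefore only needs to know the current discrepancies $\delta(u,x_i(u))$.
\end{remark}

\bigskip
\section{Bounds}\label{sec:bounds}

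In this section we show that no feedback code is substantially better than those of Section~\ref{sec:constr}. We first consider codes with $L^*$ messages and then reduce the general case to them.

\begin{notation}
Let $\theta$ be the point of $(0,s^*)$ with $g(\theta)=\tau^*$, and let $\ell(s):=\tau^*+\kappa(s-\theta)$ be a supporting line of the concave function $g$ at $\theta$. We have $\kappa>0$, because $g(s^*)>\tau^*$.
\end{notation}

\begin{lemma}\label{lem:line}
The following hold.
\begin{enumerate}
\item\label{L1} $1/L^*\le\theta$, and $g(k/L^*)\le\tau^*$ for all integers $0\le k\le L^*$.
\item\label{L2} $\ell(s)\ge\max\{g(s),g(1-s),0\}$ for all $s\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $1/L^*<s^*<2/L^*$ and $\max\{g(1/L^*),g(2/L^*)\}=\tau^*$. So~\ref{L1} follows from the strict monotonicity of $g$ on each side of $s^*$. Clearly $\ell(s)\ge g(s)\ge0$. If $s\le1/2$, then $g(1-s)\le g(s)\le\ell(s)$ because the model is ordered. If $s>1/2$, then $g(1-s)\le\ell(1-s)\le\ell(s)$.
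\end{proof}

We need an estimate for two messages, one of which starts with an advantage. Its proof uses a smoothed maximum, in the spirit of Blackwell's approachability theorem~\cite{blackwell}.

\begin{lemma}\label{lem:two}
Let $B_0:=\ln2+(\xi+\kappa)^2/8$. For every $(n,2)$ feedback code and all $b_1,b_2\in\R$ with $b_2-b_1\ge\kappa n$ we have
\[
\big\|\min\{e^{-b_1}K_1(y),\,e^{-b_2}K_2(y)\}\big\|_{y\in\mY^n}\ge\exp\big(-b_2-n\,\ell(0)-B_0\sqrt n\big).
\]
\end{lemma}

\begin{proof}
The case $n=0$ is clear, so let $n\ge1$. The function $\psi(z):=\sqrt n\,\ln(1+e^{-z/\sqrt n})$ satisfies
\[
\psi(z)\ge\max\{0,-z\},\qquad-1<\psi'(z)<0,\qquad\psi''(z)\le\frac1{4\sqrt n}.
\]
For a word $u$ of length $n-k$ define
\[
z(u):=b_2+c_2(u)-b_1-c_1(u)-\kappa k,\qquad\Psi(u):=b_2+c_2(u)+k\,\ell(0)+\psi(z(u)).
\]
Suppose that $k\ge1$ and let $s:=-\psi'(z(u))$. For $y\in\mY$ write $d_i^y:=c_i(uy)-c_i(u)\in[0,\xi]$. Then $z(uy)-z(u)=d_2^y-d_1^y+\kappa$. Since $\ell(0)+\kappa s=\ell(s)$, Taylor's formula gives
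\[
\Psi(uy)\le\Psi(u)+s\,d_1^y+(1-s)\,d_2^y-\ell(s)+\frac{(\xi+\kappa)^2}{8\sqrt n}.
\]
Depending on the bits sent for the two messages, the norm $\|\exp(-s\,d_1^y-(1-s)\,d_2^y)\|_y$ equals $e^{-g(s)}$, $e^{-g(1-s)}$ or $1$. By Lemma~\ref{lem:line}\ref{L2} it is at least $e^{-\ell(s)}$. Hence
\[
\big\|e^{-\Psi(uy)}\big\|_y\ge\exp\Big(-\Psi(u)-\frac{(\xi+\kappa)^2}{8\sqrt n}\Big).
\]
We apply this inequality $n$ times. At the empty word we have $z\ge0$, so $\Psi\le b_2+n\,\ell(0)+\sqrt n\ln2$. At a word $y$ of length $n$ we have $\Psi(y)\ge\max\{b_1+c_1(y),\,b_2+c_2(y)\}$. The lemma follows.
\end{proof}

The next result extends Berlekamp's bounds for three messages~\cite{berlekamp64}.

\begin{proposition}\label{prop:zero}
Let $B:=B_0+\xi+\kappa$. For all $n\ge0$ and $M\ge L^*$ we have
\[
-\ln\mE(n,M)\le n\tau^*+B\sqrt n.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}\ref{b1} we may assume that $n\ge1$ and $M=L^*$. Fix an $(n,L^*)$ feedback code $C$. For a word $u$ of length $n-k$ let
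\[
\bar c(u):=\frac1{L^*}\sum_ic_i(u),\qquad h(u):=c_{(2)}(u)-c_{(1)}(u).
\]
Call $u$ \textit{stopping} if $h(u)\ge\kappa k$. All words of length $n$ are stopping, and the empty word is not. We claim that
\begin{equation}\label{eq:claim}
\|K_{(2)}(uv)\|_{v\in\mY^k}\ge\exp\big(-\bar c(u)-k\tau^*-B\sqrt n\big)
\end{equation}
whenever no proper prefix of $u$ is stopping. For the empty word, \eqref{eq:claim} implies the desired bound on $\mE(C)$. We prove the claim by induction on $k$.

Suppose first that $u$ is stopping; this includes the case $k=0$. The function $h$ changes by at most $\xi$ in one step, and the preceding word is not stopping. Hence $h(u)\le\kappa k+\kappa+\xi$. Using Lemma~\ref{lem:line}\ref{L1} we obtain
\[
\bar c(u)\ge c_{(2)}(u)-h(u)/L^*\ge c_{(2)}(u)-\theta h(u)\ge c_{(2)}(u)-\theta\kappa k-\kappa-\xi.
\]
Since $\ell(0)=\tau^*-\theta\kappa$, this reads $c_{(2)}(u)+k\,\ell(0)\le\bar c(u)+k\tau^*+\kappa+\xi$. After $u$ has been received, the two messages of least cost continue as a $(k,2)$ feedback code, and $K_{(2)}(uv)$ is at least the smaller of their likelihoods. Lemma~\ref{lem:two} with $b_i=c_{(i)}(u)$ now gives~\eqref{eq:claim}.

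Suppose next that $u$ is not stopping, and that a $0$ is sent for exactly $r$ messages in the next step. Then
\[
\big\|e^{-\bar c(uy)}\big\|_{y\in\mY}=e^{-\bar c(u)-g(r/L^*)}\ge e^{-\bar c(u)-\tau^*}
\]
by Lemma~\ref{lem:line}\ref{L1}. So~\eqref{eq:claim} follows from the induction hypothesis for the words $uy$.
\end{proof}

To handle large codes we cut the transmission into short blocks and keep only the most likely messages after each block. Keeping a list is the idea behind the straight-line bound of Shannon, Gallager and Berlekamp~\cite{SGB}. The idea of choosing a new parameter $t$ for each block comes from~\cite{augustin,nakiboglu}.

\begin{lemma}\label{lem:block}
Let $1\le m\le n$ and $t\in[t_0,t^*]$. Suppose that $J\ge1+\log_2M$ and $M\ge2\cdot4^mJ^2$. Then there is an integer $k$ with $M/(4^mJ^2)\le k\le M$ and
\[
\mE(n,M)\ge\Big(\frac M{kJ^2}\Big)^te^{-mG(t)}\,\mE(n-m,k).
\]
\end{lemma}

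\begin{proof}
There are finitely many choices for $k$, so the case $t=0$ follows from the case $t>0$ by continuity. Let $t>0$, fix a code $C$ with $\mE(C)=\mE(n,M)$, and let $Z(u):=(\sum_iK_i(u)^{1/t})^t$. For $y\in\mY$ we have
\[
Z(uy)=Z(u)\,\big(w\,K(y\mid0)^{1/t}+(1-w)\,K(y\mid1)^{1/t}\big)^t,
\]
where $w\in[0,1]$ depends only on $u$. Therefore $\|Z(u)\|_{u\in\mY^m}\ge M^te^{-mG(t)}$.

Let $k$ range over the powers of $2$ in $[M]$, of which there are at most $J$. Grouping the indices $i$ with $k\le i<2k$, we find $Z(u)\le J^t\max_kk^tK_{(k)}(u)$. Exchanging the maximum with the norm costs a factor of at most $J^{t_0}\le J^t$. So for some $k$ the number $a_k:=\|K_{(k)}(u)\|_{u\in\mY^m}$ satisfies
\[
a_k\ge\Big(\frac M{kJ^2}\Big)^te^{-mG(t)}.
\]
We also have $a_k\le\|\max_xK(y\mid x)\|_y^m\le2^{mt_0}\le2^{mt}$, and $e^{mG(t)}\le2^{mt}$ by Lemma~\ref{lem:G}\ref{G2}. Hence $k\ge M/(4^mJ^2)\ge2$.

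After $u\in\mY^m$ has been received, the $k$ most likely messages continue as an $(n-m,k)$ feedback code. Each of them starts with likelihood at least $K_{(k)}(u)$. Therefore
\[
\|K_{(i)}(uv)\|_{v\in\mY^{n-m},\ i\ge2}\ge K_{(k)}(u)\,\mE(n-m,k).
\]
Taking the norm over $u$ gives $\mE(C)\ge a_k\,\mE(n-m,k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Denote the maximum in the statement by $U$. By Theorem~\ref{thm:constr}, it remains to show that $-\ln\mE(n,M)\le U+O(n^{2/3}\ln n)$.

Let $\hat G$ be the least concave function on $[t_0,t^*]$ with $\hat G\ge G$. If $Q$ is a Lipschitz constant for $G$ on this interval, then it is also one for $\hat G$. Let $m:=\lceil n^{1/3}\rceil$ and $J:=n+1$. For $0\le n'\le n$ and $2\le k\le M$ define
\[
V(n',k):=\max_{t_0\le t\le t^*}\{n'\hat G(t)-t\ln k-m^2t^2\},\qquad X(n',k):=-\ln\mE(n',k)-V(n',k).
\]
The affine function $t\mapsto(U+t\ln M)/n$ lies above $G$, and hence above $\hat G$. Thus $V(n,M)\le U$, and it suffices to bound $X(n,M)$ from above.

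Call a pair $(n',k)$ with $k\ge L^*$ \textit{final} if $n'<m$ or $k<4^mJ^2L^*$. We claim that $X(n',k)\le O(m^2)$ for every final pair. If $n'<m$, then $-\ln\mE(n',k)\le-t_0\ln k+O(m)$ by Lemma~\ref{lem:basic}\ref{b1}, while the choice $t=t_0$ gives $V(n',k)\ge-t_0\ln k-m^2$. If $k<4^mJ^2L^*$, then $\ln k=O(m)$, and the choice $t=t^*$ gives $V(n',k)\ge n'\tau^*-O(m^2)$. In this case the claim follows from Proposition~\ref{prop:zero}, since $\sqrt n\le m^2$.

Now suppose that $k\ge L^*$ and that $(n',k)$ is not final. Let $t$ attain the maximum in $V(n',k)$. By Lemma~\ref{lem:block} there is an integer $k'$ with $L^*\le k'\le k$ such that $r:=\ln(k/k')=O(m)$ and
\begin{equation}\label{eq:Estep}
-\ln\mE(n',k)\le-\ln\mE(n'-m,k')+m\hat G(t)-tr+2t^*\ln J.
\end{equation}
Since $\hat G$ is concave and $t$ is a maximizer, for every $t'\in[t_0,t^*]$ we have
\[
n'\hat G(t')-t'\ln k-m^2t'^2\le V(n',k)-m^2(t'-t)^2.
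\]
We add to this the inequality $-m\hat G(t')+t'r\le-m\hat G(t)+tr+(mQ+r)\,|t'-t|$ and maximize over $t'$. This gives
\begin{equation}\label{eq:Vstep}
V(n'-m,k')\le V(n',k)-m\hat G(t)+tr+\frac{(mQ+r)^2}{4m^2}.
\end{equation}
Adding~\eqref{eq:Estep} and~\eqref{eq:Vstep}, we obtain $X(n',k)\le X(n'-m,k')+O(\ln n)$.

Starting from $(n,M)$, we reach a final pair in at most $n/m$ such steps. Therefore
\[
X(n,M)\le O\Big(\frac nm\ln n+m^2\Big)=O(n^{2/3}\ln n).\qedhere
\]
\end{proof}

\bigskip
\section{Unsuccessful Decoding and Correctable Discrepancy}\label{sec:appl}

We now apply Theorem~\ref{thm:main} to our two models, starting with the probabilistic one. Gallager's function is
\[
E_0(\rho):=\max_{0\le w\le1}\ -\ln\sum_{y\in\FF}\Big(w\,\PP(y\mid0)^{\frac1{1+\rho}}+(1-w)\,\PP(y\mid1)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\]

\begin{theorem}\label{thm:PUD}
Let $0<p\le q$ and $p+q<1$, and let $\alpha$ and $\gamma$ be as in Notation~\ref{not:channel}. Define
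\begin{gather*}
g(s):=-\ln\big((1-p)^sq^{1-s}+p^s(1-q)^{1-s}\big),\qquad s^*:=\frac{\ln\big(\gamma(1-q)/q\big)}{(\gamma+1)\,\alpha},\\
E^*:=\min\big\{\max\{g(1/L),g(2/L)\}\,:\,L\in\N,\ 1/L<s^*<2/L\big\}.
\end{gather*}
Let $L^*$ be the least minimizer, and let $\rho^*$ be the least $\rho\ge0$ with $E_0(\rho)=E^*$. For all $L^*\le M\le2^n$ we have
\[
-\ln\PUD(n,M)=\max_{0\le\rho\le\rho^*}\{nE_0(\rho)-\rho\ln M\}+O(n^{2/3}\ln n),
\]
where the implied constant depends only on $p$ and $q$. In particular, for all $0<R\le\ln2$,
\[
\lim_{n\to\infty}-\frac1n\ln\PUD\big(n,\lfloor e^{nR}\rfloor\big)=\max_{0\le\rho\le\rho^*}\{E_0(\rho)-\rho R\}.
\]
If $M\ge L^*$ and $\ln M=o(n)$, then the corresponding limit is $E^*$.
\end{theorem}

\begin{proof}
The probabilistic model is ordered by Proposition~\ref{prop:ordered}. Differentiating $q\,e^{\alpha s}+(1-q)\,e^{-\gamma\alpha s}$ shows that $s^*$ is the maximizer of $g$, so $E^*$ is the threshold. Moreover $t_0=1$ and $G(1+\rho)=E_0(\rho)$, so $t^*=1+\rho^*$. By Lemma~\ref{lem:basic}\ref{b2} we have $-\ln\PUD(n,M)=-\ln\mE(n,M)+\ln M+O(1)$. The result now follows from Theorem~\ref{thm:main}.
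\end{proof}

\begin{example}
\begin{enumerate}
\item If $p=q$, then $s^*=1/2$ and $L^*=3$. We recover Berlekamp's zero-rate exponent
$E^*=-\ln\big(p^{1/3}(1-p)^{2/3}+p^{2/3}(1-p)^{1/3}\big)$.
\item Let $p=0.1$ and $q=0.4$. Then $s^*\approx0.46$, and $L=3,4$ give approximately $0.157$ and $0.168$. Thus $L^*=3$ and $E^*=g(1/3)$.
\item Let $p=0.01$ and $q=0.4$. Then $s^*\approx0.38$, and $L=3,4,5$ give approximately $0.365$, $0.347$ and $0.369$. Thus $L^*=4$ and $E^*=g(1/2)$.
\item If $q$ is fixed and $p\to0$, then $s^*\to0$. Hence $L^*>1/s^*$ tends to infinity.
\end{enumerate}
\end{example}

\begin{remark}
Consider a channel with two inputs, finitely many outputs, non-zero transition probabilities and non-zero capacity. Then $e^{-g}$ is strictly convex. If a permutation of the outputs exchanges the two rows of the channel, then $g(s)=g(1-s)$ and the model is ordered. The proof of Theorem~\ref{thm:PUD} therefore applies to maximum likelihood decoding on all such symmetric channels, with $L^*=3$ and $E^*=g(1/3)$.
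\end{remark}

We turn to the discrepancy model. Its threshold is plotted in Figure~\ref{fig:thr}.

\begin{theorem}\label{thm:disc}
Let $\gamma\ge1$ be a real number and define
\[
\tau^*:=\min\left\{\frac\gamma{\lfloor\gamma\rfloor+2},\ \frac{\lceil\gamma\rceil}{\lceil\gamma\rceil+2}\right\},\qquad
H(\beta):=\ln\frac{2-e^{-\beta}-e^{-\gamma\beta}}{1-e^{-(\gamma+1)\beta}}\quad\text{for }\beta>0.
\]
Let $\beta^*$ be the largest solution of $H(\beta)=\beta\tau^*$. Then
\[
\lim_{n\to\infty}\frac1n\ln\Af(n,\tau n)=
\begin{cases}
\displaystyle\max_{\beta\ge\beta^*}\{H(\beta)-\beta\tau\}&\text{if }0<\tau<\tau^*,\\[2mm]
0&\text{if }\tau\ge\tau^*,
\end{cases}
\]
and the limit is positive in the first case.
\end{theorem}

\begin{proof}
We first compute the parameters of the discrepancy model. We have $g(s)=\min\{\gamma s,1-s\}$ and $s^*=1/(\gamma+1)$. So the threshold is the minimum of $\max\{\gamma,L-2\}/L$ over the integers $\gamma+1<L<2\gamma+2$. This expression decreases for $L\le\gamma+2$ and increases for $L\ge\gamma+2$. Both $\lfloor\gamma\rfloor+2$ and $\lceil\gamma\rceil+2$ lie in the allowed range, so the threshold is the number $\tau^*$ in the statement. Next, for $t=1/\beta$ we have
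\[
e^{-G(t,w)/t}=\max\big\{w+(1-w)e^{-\beta},\ we^{-\gamma\beta}+1-w\big\}.
\]
The maximum is smallest when its two terms are equal, and then its value is $e^{-H(\beta)}$. Hence $G(t)=tH(1/t)$ and $\beta^*=1/t^*$.

For $\tau>0$ let $R(\tau):=\max_{\beta\ge\beta^*}\{H(\beta)-\beta\tau\}$, which exists because $H\le\ln2$. For $\beta\ge\beta^*$ we have $H(\beta)=\beta\,G(1/\beta)\le\beta\tau^*$, with equality at $\beta^*$. Thus $R(\tau)>0$ if and only if $\tau<\tau^*$.

Let $0<R<R(\tau)$. Then $G(t)-tR>\tau$ for some $t\in(0,t^*]$. By Theorem~\ref{thm:constr} and Lemma~\ref{lem:basic}\ref{b3}, we have $\Af(n,\tau n)\ge\lfloor e^{nR}\rfloor$ for all large $n$.

Conversely, let $M:=\Af(n,\tau n)$ and assume that $M\ge L^*$. Distinct messages produce distinct outputs when no error occurs, so $M\le2^n$. By Lemma~\ref{lem:basic}\ref{b3} and Theorem~\ref{thm:main}, there is $t\in[0,t^*]$ with
\[
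\tau n<nG(t)-t\ln M+o(n).
\]
Since $G(t)\le t\ln2$, we have $t\ge\tau$ for large $n$. Dividing by $t$ gives $\ln M\le nR(\tau)+o(n)$. Hence the upper limit of $\frac1n\ln\Af(n,\tau n)$ is at most $\max\{R(\tau),0\}$, which completes the proof.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\begin{axis}[width=10cm,height=5.5cm,xlabel={$\gamma$},ylabel={$\tau^*$},
xmin=1,xmax=5,ymin=0.3,ymax=0.8,xtick={1,2,3,4,5},ymajorgrids=true,grid style=dashed]
\addplot[thick,blue] coordinates {
(1,0.3333) (1.5,0.5) (2,0.5) (2.4,0.6) (3,0.6)
(3.3333,0.6667) (4,0.6667) (4.2857,0.7143) (5,0.7143)};
\end{axis}
\end{tikzpicture}
\caption{The threshold of Theorem~\ref{thm:disc} as a function of $\gamma$.}
\label{fig:thr}
\end{figure}

\begin{remark}
The number $e^{H(\beta)}-1$ is the harmonic mean of $\tanh(\beta/2)$ and $\tanh(\gamma\beta/2)$, so $H$ is concave. Therefore, for $H'(\beta^*)\le\tau\le\tau^*$, the rate in Theorem~\ref{thm:disc} is the linear function $\beta^*(\tau^*-\tau)$.
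\end{remark}

\begin{example}
\begin{enumerate}
\item Let $\gamma=1$. Then $\tau^*=1/3$ and $\beta^*=3\ln\varphi$, where $\varphi=(1+\sqrt5)/2$. The rate is $\ln2+\tau\ln\tau+(1-\tau)\ln(1-\tau)$ for $\tau\le(3-\sqrt5)/4$, and it is $(1-3\tau)\ln\varphi$ from there up to $1/3$. This is the theorem of Berlekamp and Zigangirov~\cite{berlekamp68,zig76}.
\item Let $\gamma=2$. Then $\tau^*=1/2$ and $\beta^*=2\ln\zeta$, where $\zeta\approx1.4656$ is the real root of $x^3-x^2-1$. The rate is $(1-2\tau)\ln\zeta$ for $0.346\le\tau\le1/2$.
\end{enumerate}
\end{example}

\bigskip
\section{Conclusions}

We determined the optimal error exponent of fixed-length feedback codes on every binary asymmetric channel with non-zero transition probabilities. We also found the largest rate at which such codes can correct a discrepancy that grows linearly with the length. In both problems the behaviour at low rates is governed by how well $L$ messages of equal weight can be split between the two inputs.

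Our bound at rate zero uses the inequality $g(s)\ge g(1-s)$ for $s\le1/2$. For two outputs it follows from $\gamma\ge1$. We do not know an explicit formula for the binary-input channels that violate this inequality under both labellings of the inputs.

\bigskip

\end{document}
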